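\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\sign}{sign}

\title{An elementary proof of the null and local asymptotics of multivariate
$U$-statistics with estimated nuisance parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the limit theorems of Desgagn\'e, Genest and Ouimet
(2024) for multivariate $U$-statistics with estimated parameters. One
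characteristic function computation covers the null hypothesis and the local
alternatives together. It requires no prior law of large numbers for
$U$-statistics, no expansion of the log-likelihood ratio, and none of Le Cam's
lemmas. Two regularity properties which the original proof treats as
consequences of its assumptions are made explicit, because the theorems are
false without them, as two examples show. Under the original assumptions alone,
the exact null limit is found, and it agrees with the announced one for almost
every value of the nuisance parameter.
\end{abstract}

\section{Introduction}\label{sec:1}

The theory of $U$-statistics goes back to Halmos \cite{Halmos} and to Hoeffding
\cite{Hoeffding}, who established their asymptotic normality. In goodness-of-fit
problems the kernel usually contains an estimated parameter, which can change
the limiting variance. This effect was studied by Sukhatme \cite{Sukhatme},
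Randles \cite{Randles} and Pierce \cite{Pierce}. For kernels of degree one, it
also belongs to the theory of moment tests; see Newey \cite{Newey}. Degenerate
kernels are treated in \cite{CMO,dWR}.

Desgagn\'e, Genest and Ouimet \cite[Theorems~1 and~2]{DGO} gave the limit law
for vector-valued kernels of any degree, under the null hypothesis and under
local alternatives; see \cite{DO} for an application. Their proof combines a
uniform law of large numbers for $U$-statistics, the local asymptotic normality
theorem \cite[Theorem~7.2]{vdV}, a joint central limit theorem, and the first
and third lemmas of Le Cam \cite[Chapter~6]{vdV}.

The aim of this paper is to reach the same conclusions without these tools. The
local alternative is replaced by a density of the form $f_0(1+g_n/\sqrt n)$,
which changes the law of the whole sample by $o(1)$ in total variation. The new
likelihood ratio is a product of linear factors. Its second moment is bounded,
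so the Cauchy--Schwarz inequality removes every remainder term, and the
characteristic function of what is left factorizes.

The individual devices are classical. The envelope used to linearize the
statistic is adapted from Newey and McFadden \cite[Lemma~4.3]{NM}, and the
variance bound that goes with it is a crude form of one in \cite{Hoeffding}.
The linear densities are a variant of the simple perturbations of Rieder
\cite{Rieder}. Comparing product measures through the Hellinger distance is
standard in Le Cam's theory \cite{LCY}, and linear paths are compared with
general ones in this distance, for another purpose, in \cite{CKB}. What is
offered here is their arrangement into a short and complete proof, together
with a correction of the hypotheses.

Sections~\ref{sec:2} and~\ref{sec:3} fix the setting, and Section~\ref{sec:4}
presents the results. Section~\ref{sec:5} shows that the statements in
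\cite{DGO} cannot be proved exactly as printed. The two proofs are compared in
Section~\ref{sec:6}, and the new one is given in Section~\ref{sec:7}.

\section{Statement of the problem and notation}\label{sec:2}

Let $\{f_\theta:\theta\in\Theta\}$ be a family of densities on $\R^m$, with
$\Theta\subseteq\R^p$ open, and fix $\theta_0\in\Theta$. The coordinates of
$\theta_0$ indexed by $\cK$ are known and the others, indexed by $\cU$, are
estimated. For independent observations $X_1,\ldots,X_n$, consider
\[
\cH_n(\delta):\ X_1,\ldots,X_n\sim f_{\theta_n},\qquad
\sqrt n\,(\theta_n-\theta_0)\to\delta\in\R^p .
\]
The null hypothesis $\cH_0$ is the case $\theta_n\equiv\theta_0$, for which
$\delta=0$. The local alternatives in Theorem~2 of \cite{DGO} have
$\delta_\cU=0$. The symbols $\PP$ and $\EE$ always refer to $\cH_0$. Weak
convergence is written $\rightsquigarrow$, the Euclidean norm of a vector or
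matrix is $|\cdot|$, and the $L^2$ norm for Lebesgue measure is $\|\cdot\|$.

For a symmetric kernel $k$ of degree $\nu$, write
$\EE k=\EE k(X_1,\ldots,X_\nu)$ and
\[
U_n[k]=\binom n\nu^{-1}\sum_{i_1<\cdots<i_\nu}k(X_{i_1},\ldots,X_{i_\nu}).
\]
The statistic of interest is $U_n(\hat\theta_n)$, where
$U_n(\theta)=U_n[h_\theta]$, the kernel $h_\theta$ is symmetric and
$\R^d$-valued, and $\hat\theta_n$ is an estimator. Put
\[
\varphi_\theta(x_1,\ldots,x_\nu)=\prod_{\ell=1}^\nu f_\theta(x_\ell),\qquad
\dot h_\theta=\partial_{\theta_\cU^\top}h_\theta,\qquad
h^{(1)}(x)=\EE h_{\theta_0}(x,X_2,\ldots,X_\nu),
\]
and abbreviate the subscript $\theta_0$ to $0$. The score is
$s=\partial_\theta\ln f_\theta|_{\theta=\theta_0}$ on $\{f_0>0\}$, and $s=0$
elsewhere. All functions are jointly Borel measurable. A statistic may be given
any value where it is undefined, for instance when $\hat\theta_n\notin\Theta$.

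\section{Assumptions}\label{sec:3}

The following are Assumptions A1--A4 of \cite{DGO}, with the componentwise
bounds in A3 summed.

\begin{enumerate}[label=A\arabic*]
\item $\int h_\theta\varphi_\theta=0$ for every $\theta\in\Theta$ with
$\theta_\cK=\theta_{0,\cK}$.

\item The matrix $H=\EE(h^{(1)}h^{(1)\top})$ is finite and positive definite, and
\[
\sqrt n\,U_n(\theta_0)=\frac{\nu}{\sqrt n}\sum_{i=1}^n h^{(1)}(X_i)+O_\PP(n^{-1/2}).
\]

\item For $\theta$ in some closed ball $B\subseteq\Theta$ centered at
$\theta_0$, and at every point of $(\R^m)^\nu$:
\begin{enumerate}[label=(\alph*)]
\item $\partial_{\theta^\top}h_\theta$ is continuous in $\theta$;
\item $|\partial_{\theta^\top}h_\theta|\le K$, where $K$ is free of $\theta$ and
$\int K\varphi_0<\infty$;
\item $|\partial_\theta\varphi_\theta|\le L$, where $L$ is free of $\theta$ and
$\int|h_0|L<\infty$.
\end{enumerate}

\item One has $\hat\theta_{n,\cK}=\theta_{0,\cK}$ and
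\[
\sqrt n\,(\hat\theta_{n,\cU}-\theta_{0,\cU})
=R^{-1}\frac1{\sqrt n}\sum_{i=1}^n r(X_i)+o_\PP(1),
\]
where $r=r(\cdot\mid\theta_0)$ is centered and $R=\EE(rr^\top)$ is finite and
positive definite.
\end{enumerate}

The proofs in \cite{DGO} also use the next two properties.

\begin{enumerate}[label=A\arabic*,start=5]
\item The identity in A1 can be differentiated under the integral sign at
$\theta_0$, i.e.,
\[
\int\partial_{\theta_\cU^\top}(h_\theta\varphi_\theta)\big|_{\theta=\theta_0}=0 .
\]

\item The model is differentiable in quadratic mean along $\theta_n$, i.e.,
\[
\big\|\sqrt n\,(\sqrt{f_{\theta_n}}-\sqrt{f_0})-\tfrac12\,\delta^\top s\sqrt{f_0}\big\|\to0 .
\]
\end{enumerate}

In \cite{DGO}, A5 is invoked in the second step of the proof of Theorem~1, and
differentiability in quadratic mean, which implies A6, at the start of the proof
of Theorem~2. Both are presented there as consequences of A3. Neither follows
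from A1--A4, and neither can be dropped; see Section~\ref{sec:5}.

Both are mild. Assumption A6 holds trivially under $\cH_0$, and standard
sufficient conditions for it are given in \cite[Lemma~7.6]{vdV}. Assumption A5
can fail only at exceptional parameter values, by Proposition~\ref{prp:1} below.

\section{Asymptotic distribution of the multivariate
\texorpdfstring{$U$}{U}-statistic}\label{sec:4}

The first result identifies the limit law without A5. Under the null
hypothesis, it needs nothing beyond the assumptions printed in \cite{DGO}. Let
\[
D=\EE\dot h_0,\qquad \psi=\nu h^{(1)}+DR^{-1}r .
\]

\begin{thm}\label{thm:1}
Assume A1--A4. Under $\cH_0$, and under any sequence $\cH_n(\delta)$ that
satisfies A6,
\[
\sqrt n\,U_n(\hat\theta_n)\rightsquigarrow
\mathcal N_d\big(\EE(\psi\,s^\top\delta),\ \EE(\psi\psi^\top)\big).
\]
\end{thm}

The second result contains all the conclusions of Theorems~1 and~2 of
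\cite{DGO}. Let
\[
J=\EE(h^{(1)}r^\top),\quad G_\cK=\EE(h^{(1)}s_\cK^\top),\quad
G_\cU=\EE(h^{(1)}s_\cU^\top),\quad S=\EE(s_\cK r^\top).
\]
As in \cite{DGO}, these expectations are understood to exist, as is
$\EE\{h_0(X_1,\ldots,X_\nu)s_\cU(X_1)^\top\}$, which equals $G_\cU$ by Fubini's
theorem. Define
\begin{align*}
\Sigma&=\nu^2\big(H-G_\cU R^{-1}J^\top-JR^{-1}G_\cU^\top+G_\cU R^{-1}G_\cU^\top\big),\\
M&=\nu\big(G_\cK-G_\cU R^{-1}S^\top\big),
\end{align*}
and let $\Sigma_\theta$ be the matrix $\Sigma$ computed with $\theta$ in place
of $\theta_0$.

\begin{thm}\label{thm:2}
Assume A1--A5, and let $\Sigma$ be invertible. Under $\cH_0$, and under any
sequence $\cH_n(\delta)$ with $\delta_\cU=0$ that satisfies A6,
\begin{align*}
\sqrt n\,\Sigma^{-1/2}U_n(\hat\theta_n)
&\rightsquigarrow\mathcal N_d\big(\Sigma^{-1/2}M\delta_\cK,\ \mathrm{Id}\big),\\
n\,U_n(\hat\theta_n)^\top\Sigma^{-1}U_n(\hat\theta_n)
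&\rightsquigarrow\chi^2_d\big(\delta_\cK^\top M^\top\Sigma^{-1}M\delta_\cK\big),
\end{align*}
where the argument of $\chi^2_d$ is the noncentrality parameter. If
$\theta\mapsto\Sigma_\theta$ is continuous at $\theta_0$, then $\Sigma$ may be
replaced by $\Sigma_{\hat\theta_n}$ on the left-hand sides.
\end{thm}

\begin{rem}\label{rem:1}
The invertibility of $\Sigma$ is implicit in \cite{DGO}. For the last assertion,
that paper asks for almost-everywhere continuity of $\Sigma_\theta$ in order to
apply the continuous mapping theorem. This must be read relative to the limit
law of $\hat\theta_n$, so it means continuity at $\theta_0$. Continuity
Lebesgue-almost everywhere is not enough; see Section~\ref{sec:5.2}.
\end{rem}

The next proposition is not needed for either theorem. By part (ii), the null
limit announced in \cite{DGO} is correct under A1--A4 alone for almost every
value of the nuisance parameter.

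\begin{prp}\label{prp:1}
Assume A1.
\begin{enumerate}[label=\upshape(\roman*)]
\item If A3 holds and $\int\sup_{\theta\in B}|h_\theta|\,L<\infty$, then A5 holds.
\item For fixed $\theta_{0,\cK}$, the values of $\theta_{0,\cU}$ at which A3
holds but A5 fails form a Lebesgue null set.
\end{enumerate}
\end{prp}

\section{Examples}\label{sec:5}

In both examples $m=d=\nu=1$, the null distribution is uniform on $[-1,1]$, and
there is one unknown parameter $\mu$, whose true value is $0$. On $[-1,1]$, one
has $h_0(x)=s_\cU(x)=x$, so A2 holds. The estimator
$\tilde\mu_n=(2/n)\sum_{i=1}^n\sign(X_i)$ satisfies A4 with $r(x)=\sign(x)/2$.
Hence
\[
H=G_\cU=\tfrac13,\qquad R=J=\tfrac14,\qquad
\Sigma=\tfrac13-\tfrac23+\tfrac49=\tfrac19 .
\]
The sample mean is denoted by $\bar X_n$.

\subsection{Example 1: Failure of the null limit without A5}\label{sec:5.1}

Let $\theta=\mu\in(-1,1)$ and $\hat\theta_n=\tilde\mu_n$, and define
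\begin{align*}
f_\mu(x)&=\tfrac12(1-\mu^4)(1+\mu x)\,\ind_{[-1,1]}(x)
+\mu^6e^{-\mu^2(x-1)}\,\ind_{(1,\infty)}(x),\\
h_\mu(x)&=x\,\ind_{[-1,1]}(x)-\tfrac16\,\mu(1-\mu^4)(x-1)^2\,\ind_{(1,\infty)}(x).
\end{align*}
The integrals of $h_\mu f_\mu$ over $[-1,1]$ and $(1,\infty)$ are
$\mu(1-\mu^4)/3$ and its opposite, so A1 holds. Both functions are smooth in
$\mu$. Let $K$ and $L$ be the maxima of $|\partial_\mu h_\mu|$ and
$|\partial_\mu f_\mu|$ over $|\mu|\le1/2$. They are bounded on $[-1,1]$, and
$f_0$ and $h_0$ vanish elsewhere, so A3 holds.

Thus A1--A4 are satisfied. However, under $\cH_0$ one has
$U_n(\hat\theta_n)=\bar X_n$, and so
\[
n\,U_n(\hat\theta_n)^2/\Sigma=9n\bar X_n^2\rightsquigarrow3\chi_1^2,
\]
whereas Theorem~1 of \cite{DGO} gives $\chi_1^2$. Here $D=0$, and
Theorem~\ref{thm:1} above gives the correct limit.

\subsection{Example 2: Failure of the local limit without A6}\label{sec:5.2}

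Let $\theta=(\alpha,\mu)\in(-1,1)^2$, where $\alpha_0=0$ is known, and define
\[
f_\theta(x)=\tfrac12(1-\alpha^2)(1+\mu x)\,\ind_{[-1,1]}(x)+\alpha^2\,\ind_{(1,2]}(x),
\qquad h_\theta(x)=x-\mu/3 .
\]
Let $\hat\theta_n=(0,\tilde\mu_n)$ if $\max_iX_i\le1$, and
$\hat\theta_n=(0,1/2)$ otherwise. The first case occurs almost surely under
$\cH_0$, so A4 holds. When $\alpha=0$ the mean of $f_\theta$ is $\mu/3$, which
gives A1. As $f_\theta$ and $h_\theta$ are polynomials in $\theta$ with bounded
coefficients on $[-1,2]$, and $f_\theta$ vanishes elsewhere, A3 and A5 hold too.

Under $\theta_n=(n^{-1/2},0)$, one has $\bar X_n\to0$ in probability, while the
event $\{\max_iX_i>1\}$ has probability $1-(1-1/n)^n\to1-1/e$. On this event
$U_n(\hat\theta_n)=\bar X_n-1/6$. Therefore $\sqrt n\,U_n(\hat\theta_n)$ is not
tight, contrary to Theorem~2 of \cite{DGO}.

The same model justifies Remark~\ref{rem:1}. Setting
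$r(x\mid\theta)=-\sign(x)/2$ for $\theta\ne\theta_0$ does not affect A4. Then
$\Sigma_\theta$ is continuous except at $\theta_0$, where its limit is
$1/3+2/3+4/9=13/9$. Since $\PP(\hat\theta_n=\theta_0)\to0$, the null limit of
$nU_n(\hat\theta_n)^2/\Sigma_{\hat\theta_n}$ is $\chi_1^2/13$.

\section{Discussion}\label{sec:6}

The proof of Theorem~\ref{thm:1} has three steps. In the first, the moment bound
\eqref{eq:bound} takes the place of both the pointwise and the uniform laws of
large numbers used in \cite{DGO}. The other two take the place of the local
asymptotic normality theorem, Le Cam's first and third lemmas, and the joint
central limit theorems. No logarithm is expanded, and the joint law of the
$U$-statistic, the estimator and the likelihood ratio is never needed. Apart
from basic integration theory, the only facts quoted are the second-order
expansion of a characteristic function, L\'evy's continuity theorem and the
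continuous mapping theorem.

The argument also shows that parts of A1--A4 are superfluous. In A2, a
remainder $o_\PP(1)$ suffices and $H$ may be singular. Theorem~\ref{thm:1} uses
A1 only at $\theta_0$ and does not use A3(c). Finally, the derivative kernel
$\dot h_0$ need not be non-degenerate, as it must be for Lemma~1 of \cite{DGO}
to apply.

\section{Proofs of the main results}\label{sec:7}

\begin{proof}[\bf Proof of Theorem~\ref{thm:1}]
By A1, A2 and A4, the function $\psi$ is centered and square integrable. Put
$T_n=\sqrt n\,U_n(\hat\theta_n)$ and $Z_n=n^{-1/2}\sum_{i=1}^n\psi(X_i)$.

\smallskip\noindent
\emph{Step 1: Linearizing the statistic.}
Let $B_n$ be the closed ball of radius $n^{-1/4}$ about $\theta_0$, with $n$ so
large that $B_n\subseteq B$. Define the symmetric kernels
\[
b_n=\dot h_0\,\ind_{\{|\dot h_0|\le n^{1/4}\}},\qquad
w_n=\sup_{\theta\in B_n}|\dot h_\theta-b_n| .
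\]
By A3(a,b), $w_n$ is measurable, $w_n\le2K$ and $w_n\to0$ pointwise, so
$\EE w_n\to0$. Terms of $U_n[b_n]$ with disjoint index sets are independent, and
the proportion of pairs of index sets that intersect is at most $\nu^2/n$. Thus
$\EE|U_n[b_n]-\EE b_n|^2\le(\nu^2/n)\,\EE|b_n|^2\le\nu^2n^{-1/2}$, and
\begin{equation}\label{eq:bound}
\begin{aligned}
\EE\sup_{\theta\in B_n}\big|U_n[\dot h_\theta]-D\big|
&\le\EE U_n[w_n]+\EE\big|U_n[b_n]-\EE b_n\big|+|\EE b_n-D|\\
&\le2\,\EE w_n+\nu n^{-1/4}\to0 .
\end{aligned}
\end{equation}
By A4, $\Delta_n=\sqrt n\,(\hat\theta_{n,\cU}-\theta_{0,\cU})$ is $O_\PP(1)$, so
$\PP(\hat\theta_n\in B_n)\to1$. On this event,
\[
T_n=\sqrt n\,U_n(\theta_0)
+\Big(\int_0^1U_n\big[\dot h_{\theta_0+y(\hat\theta_n-\theta_0)}\big]\,\rd y\Big)\Delta_n ,
\]
and the integral is $D+o_\PP(1)$ by \eqref{eq:bound}. Inserting A2 and A4 gives
\begin{equation}\label{eq:linear}
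T_n=Z_n+o_\PP(1).
\end{equation}

\smallskip\noindent
\emph{Step 2: Linearizing the alternative.}
Put $g=\delta^\top s$. By A6, one has $\EE g^2<\infty$ and
\[
\EE g=\lim_{n\to\infty}\int\sqrt n\,\big(\sqrt{f_{\theta_n}}-\sqrt{f_0}\big)
\big(\sqrt{f_{\theta_n}}+\sqrt{f_0}\big)=0 .
\]
Let $g_n$ be $g\,\ind_{\{|g|\le n^{1/4}\}}$ minus its mean. Then $\EE g_n=0$,
$\EE g_n^2\le\EE g^2$, $|g_n|\le2n^{1/4}$, and $g_n\to g$ in $L^2(\PP)$. For
$n\ge16$, the function $q_n=f_0(1+g_n/\sqrt n)$ is therefore a density, and
\[
\sqrt n\,\big(\sqrt{q_n}-\sqrt{f_0}\big)
=\frac{g_n\sqrt{f_0}}{1+\sqrt{1+g_n/\sqrt n}}\to\tfrac12\,g\sqrt{f_0}
\quad\text{in }L^2,
\]
because the denominator tends to $2$ uniformly. This is the same limit as in
A6, so $\rho_n=\|\sqrt{f_{\theta_n}}-\sqrt{q_n}\|^2$ is $o(1/n)$. Now
$\int\sqrt{f_{\theta_n}q_n}=1-\rho_n/2$. For the $n$-fold product densities,
the Cauchy--Schwarz and Bernoulli inequalities then yield
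\begin{equation}\label{eq:tv}
\int\big|f_{\theta_n}^{\otimes n}-q_n^{\otimes n}\big|
\le2\,\Big\|\sqrt{f_{\theta_n}^{\otimes n}}-\sqrt{q_n^{\otimes n}}\Big\|
=2\sqrt{2-2(1-\rho_n/2)^n}\le2\sqrt{n\rho_n}\to0 .
\end{equation}
Moreover, the likelihood ratio of $q_n^{\otimes n}$ with respect to $\cH_0$
satisfies
\begin{equation}\label{eq:L2}
\Lambda_n=\prod_{i=1}^n\Big\{1+\frac{g_n(X_i)}{\sqrt n}\Big\},\qquad
\EE\Lambda_n^2=\Big(1+\frac{\EE g_n^2}{n}\Big)^n\le e^{\EE g^2}.
\end{equation}

\smallskip\noindent
\emph{Step 3: The characteristic function.}
Fix $t\in\R^d$. By \eqref{eq:tv}, the characteristic function of $T_n$ under
$\cH_n(\delta)$ is $\EE(\Lambda_ne^{\ii t^\top T_n})+o(1)$. By \eqref{eq:linear}
and bounded convergence, $e^{\ii t^\top T_n}-e^{\ii t^\top Z_n}\to0$ in
$L^2(\PP)$. Hence, by \eqref{eq:L2} and the Cauchy--Schwarz inequality, $T_n$
may be replaced by $Z_n$ at a further cost of $o(1)$. With $Y=t^\top\psi$,
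independence and $\EE g_n=0$ give
\[
\EE\big(\Lambda_ne^{\ii t^\top Z_n}\big)
=\Big[\EE e^{\ii Y/\sqrt n}
+\frac1n\,\EE\big\{g_n\sqrt n\,(e^{\ii Y/\sqrt n}-1)\big\}\Big]^n .
\]
The first term in the bracket is $1-\EE Y^2/(2n)+o(1/n)$. The function
$\sqrt n\,(e^{\ii Y/\sqrt n}-1)$ is dominated by $|Y|$, so it tends to $\ii Y$
in $L^2(\PP)$, and the second term is $\ii\,\EE(Yg)/n+o(1/n)$. The $n$th power
thus converges to
\[
\exp\big\{\ii\,t^\top\EE(\psi g)-\tfrac12\,t^\top\EE(\psi\psi^\top)\,t\big\},
\]
and L\'evy's continuity theorem gives the result. The null hypothesis is the
case $g=0$, $\Lambda_n=1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:2}]
One has
$\partial_\theta\varphi_\theta|_{\theta=\theta_0}=\varphi_0\sum_{\ell=1}^\nu s(x_\ell)$.
This is the product rule where $\varphi_0>0$. Elsewhere both sides vanish,
because $\theta_0$ is then an interior minimum of $\theta\mapsto\varphi_\theta$.
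By the symmetry of $h_0$, Assumption A5 therefore reads $D+\nu G_\cU=0$. It
follows that
\[
\psi=\nu\big(h^{(1)}-G_\cU R^{-1}r\big),\qquad
\EE(\psi\psi^\top)=\Sigma,\qquad \EE(\psi s_\cK^\top)=M .
\]
Let $\Sigma_n$ stand for $\Sigma$ or, under the continuity condition, for
$\Sigma_{\hat\theta_n}$. In either case $\Sigma_n=\Sigma+o_\PP(1)$, so
\eqref{eq:linear} gives
\[
\Sigma_n^{-1/2}T_n=\frac1{\sqrt n}\sum_{i=1}^n\Sigma^{-1/2}\psi(X_i)+o_\PP(1).
\]
Step~3 used nothing about $T_n$ except an expansion of this form. Applied to
$\Sigma_n^{-1/2}T_n$, it gives the limit
$\mathcal N_d(\Sigma^{-1/2}M\delta_\cK,\mathrm{Id})$ under $\cH_n(\delta)$.
Taking squared norms gives the chi-square limit.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prp:1}]
Working componentwise, take $d=1$ and fix $j\in\cU$, with unit vector $e_j$. Let
$a=\int\varphi_0\,\partial_{\theta_j}h_\theta$ and
$a'=-\int h_0\,\partial_{\theta_j}\varphi_\theta$, the derivatives being taken
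at $\theta_0$. The corresponding entry of A5 states that $a=a'$. Write
$\kappa(\theta,\eta)=\int h_\theta\varphi_\eta$ whenever this integral exists.
By A1, A3, the mean value theorem and dominated convergence, as $t\downarrow0$,
\begin{equation}\label{eq:slopes}
\kappa(\theta_0+te_j,\theta_0)/t\to a,\qquad
\kappa(\theta_0,\theta_0-te_j)/t\to a' .
\end{equation}

(i) By A1, the first ratio in \eqref{eq:slopes} equals
$-\int h_{\theta_0+te_j}(\varphi_{\theta_0+te_j}-\varphi_0)/t$. The integrand is
dominated by $\sup_{\theta\in B}|h_\theta|\,L$, so this ratio also tends to $a'$.

(ii) The argument follows the classical proof that a real function has at most
countably many corners. Suppose that $a<a'$; the other case is symmetric. By
\eqref{eq:slopes}, for some rational $c$ and some integer $k\ge1$, the point
$\theta_0$ lies in
\[
N_{c,k}=\big\{\theta:\ \theta_\cK=\theta_{0,\cK},\
\kappa(\theta+te_j,\theta)<ct<\kappa(\theta,\theta-te_j)
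\text{ for all }t\in(0,1/k)\big\}.
\]
If $\theta$ and $\theta+te_j$ both belonged to $N_{c,k}$ with $0<t<1/k$, then
$\kappa(\theta+te_j,\theta)$ would be both smaller and larger than $ct$. So
$N_{c,k}$ meets each line parallel to $e_j$ in a countable set. As a set of
values of $\theta_\cU$ it is Lebesgue measurable, its complement being the
projection of a Borel set. It is therefore null by Fubini's theorem, and a
countable union of such sets contains all the exceptional values.
\end{proof}

\end{document}
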